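\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\WADD}{\mathrm{WADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Non-Parametric Quickest Detection of a Change\\ in a $k$-Wise Independent Observation Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much independence is needed for quickest change detection. The pre-change observations are assumed only to be $k$-wise independent, and the pre- and post-change distributions lie in arbitrary disjoint closed classes with bounded support. We find the first-order minimax delay as the false alarm rate $\alpha$ goes to zero with $k\sim\kappa|\ln\alpha|$, for every $\kappa>0$. A sliding-window test attains it. The delay for fully independent data remains attainable if and only if $\kappa$ reaches a critical value. This value is at most $2$ in every problem, and the constant $2$ cannot be lowered. For a small change in the mean, the transition occurs at $\kappa=1$. Below it the delay grows by an explicit universal factor, and the Mean-Change Test of Liang and Veeravalli is asymptotically minimax once its threshold is multiplied by that factor. The results rest on a sharp form of Sanov's theorem for $k$-wise independent samples, which we prove.
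\end{abstract}

\section{Introduction}

In Quickest Change Detection (QCD), an observer must raise an alarm soon after the distribution of a data stream changes, and only rarely before. For independent observations with known distributions $P_0$ and $P_1$, Page's CUSUM test \cite{page} is optimal, and its delay at false alarm rate $\alpha$ is asymptotic to $|\ln\alpha|/D(P_1\|P_0)$ \cite{lorden,moustakides}. Robust versions allow the distributions to range over uncertainty classes \cite{uvm,molloy}. Liang and Veeravalli \cite{lv,lvj} showed that very little has to be known to detect a change in the mean. Their Mean-Change Test (MCT) uses only the pre-change mean and variance, and it is nearly minimax when the change is small.

One strong assumption remains in these results: the pre-change observations are mutually independent. A false alarm is a large deviation of a long stretch of data, so its probability depends on joint distributions of high order. These are the hardest part of a model to check, and in the pandemic application of \cite{lv} independence is assumed to hold only roughly. We ask how much of the assumption is needed. We assume only that any $k$ pre-change observations are independent, so that all joint moments of order at most $k$ are those of an i.i.d.\ sequence.

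Two lines of work on QCD allow dependence. In the first, the dependence follows a specified model and enters through conditional likelihood ratios \cite{lai98,pt}. In the second, the model is non-parametric, but each observation is constrained conditionally on the entire past, which yields supermartingales \cite{srr}. Detectors of the second kind are first-order optimal for i.i.d.\ data with bounded means \cite{rr}. Under $k$-wise independence the past may determine the next observation, and neither approach applies.

The closest work concerns tail bounds. Schmidt, Siegel and Srinivasan \cite{sss} showed that Chernoff-type bounds at level $\delta$ hold with $k=O(|\ln\delta|)$, and Bun and Steinke \cite{bs} showed that this order is necessary. For $n$ fair bits and $k=O(n^{1/3})$, Derksen, Ivanov, Lee and Viola \cite{dilv} matched the moment bound on the tail up to a factor exponential in $k$. The probability that all bits equal one is studied in \cite{bgp,pyy}. We share with these papers the use of nonnegative low-degree polynomials. To find the delay, however, we need the exact exponent for general distributions with $k$ proportional to $n$. To our knowledge it has not been determined before. Our contributions are the following.
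\begin{enumerate}
\item We find the exact large deviation rate function for the empirical distribution of $n$ samples under the worst $\rho n$-wise independent law.
\item We obtain the first-order minimax delay for $k\sim\kappa|\ln\alpha|$, for every $\kappa>0$ and for general uncertainty classes.
\item We show that $2|\ln\alpha|$-wise independence is always as good as full independence, and that this constant is the best possible. For known distributions we give the critical order explicitly.
\item We solve the mean-change problem, both for a known pre-change distribution and for a known mean and variance. We show that the MCT with a corrected threshold is asymptotically minimax for small changes.
\end{enumerate}

\section{Problem Statement}

The observations $X_1,X_2,\dots$ take values in $[0,1]$. We give the set of distributions on $[0,1]$ the weak topology. It is compact, and it is metrized by the $L^1$ distance $W$ between distribution functions. Let $\mc P_0$ and $\mc P_1$ be disjoint closed classes with
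\[
D^*:=\inf_{(P,Q)\in\mc P_0\times\mc P_1}D(Q\|P)<\infty .
\]
Let $\mc I_k(\mc P_0)$ be the set of laws $\PP$ of the sequence under which the $X_t$ have a common distribution in $\mc P_0$ and any $k$ of them are independent.

If the change occurs at time $\nu$, then $X_1,\dots,X_{\nu-1}$ follow some $\PP\in\mc I_k(\mc P_0)$. The observations $X_\nu,X_{\nu+1},\dots$ are i.i.d.\ with distribution $Q\in\mc P_1$ and independent of the past. Lorden's delay of a stopping time $\tau$ is
\[
\WADD^{\PP,Q}(\tau):=\sup_{\nu\ge1}\esssup\E_\nu^{\PP,Q}\big[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big].
\]
Let $\mc C_{\alpha,k}$ be the set of stopping times with $\E^{\PP}[\tau]\ge1/\alpha$ for all $\PP\in\mc I_k(\mc P_0)$. The minimax delay is
\begin{equation}
V(\alpha,k):=\inf_{\tau\in\mc C_{\alpha,k}}\ \sup_{\PP\in\mc I_k(\mc P_0),\,Q\in\mc P_1}\WADD^{\PP,Q}(\tau).
\end{equation}

In the \emph{mean-change problem} of \cite{lv}, all members of $\mc P_0$ have mean $\mu_0$ and variance $\sigma_0^2>0$, and
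\begin{equation}\label{mean}
\mc P_1=\{Q:\E^Q[X]\ge\eta\},\qquad \mu_0<\eta<1,\qquad \Delta:=(\eta-\mu_0)/2 .
\end{equation}
The MCT stops when $\Lambda_t=(\Lambda_{t-1}+X_t-\mu_0-\Delta)^+$, started at $\Lambda_0=0$, reaches a threshold.

Our results are stated through a family of divergences. For $u\in(0,1]$, define
\begin{align}
M_u^P(f,h)&:=(\E^P f)^2+u^{-2}\,\Var^P(f)+u^{-1}\,\E^P h,\label{M}\\
D_u(Q\|P)&:=\sup_{f,h}\big\{\E^Q\ln(f^2+h)-\ln M_u^P(f,h)\big\},\label{Du}
\end{align}
where $f$ and $h$ are bounded Borel functions with $\inf h>0$. As we will see, the three terms in \eqref{M} use up zero, two and one orders of independence, and $1/u$ is the price of each order.

We record some immediate properties. The Donsker--Varadhan formula \cite{dz} gives $D_1=D$. The divergence $D_u$ is nondecreasing in $u$, and the choice $f=0$ gives
\begin{equation}\label{sandwich}
D+\ln u\le D_u\le D .
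\end{equation}
By truncation and Fatou's lemma, any $f\in L^2(P)$ with $\inf f>0$ and any nonnegative $h\in L^1(P)$ may also be used in \eqref{Du}. The pairs $(1+\epsilon\phi,0)$ with small $\epsilon$ show that $D_u(Q\|P)>0$ for $Q\ne P$. By approximation in $L^1(P+Q)$, continuous $f$ and $h$ suffice in \eqref{Du}, so $D_u$ is jointly lower semicontinuous. Hence
\[
D_u^*:=\min_{(P,Q)\in\mc P_0\times\mc P_1}D_u(Q\|P)\in(0,D^*].
\]
For Bernoulli distributions we write $D(q\|p)$ and $D_u(q\|p)$.

The supremum in \eqref{Du} can be evaluated. Call a pair of functions $(g,H)$ a \emph{$u$-representation} of $Q$ with respect to $P$ if $-u\le g\le1$, $\E^Pg=0$, $H\ge0$, $H=0$ on $\{g<1\}$, and
\begin{equation}\label{rep}
L:=\frac{dQ}{dP}=\frac{(1+ug)(1+g/u)+H}{Z},\qquad Z=1+\E^Pg^2+\E^PH .
\end{equation}

\begin{lemma}\label{closed}
A $u$-representation exists if $Q\ll P$ and $P\{L>0\}>uP\{L=0\}$. For any $u$-representation,
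\begin{equation}\label{closedform}
D_u(Q\|P)=\E^Q\ln A-\ln Z,\qquad A:=(1+ug)^2+uH .
\end{equation}
\end{lemma}

\begin{proof}
The function $(1+ug)(1+g/u)$ increases from $0$ on $[-u,1]$. So for each $Z>0$ the first equation in \eqref{rep} determines $g$ and $H$. As $Z$ grows, $\E^Pg$ moves continuously and monotonically from $-u$ to $P\{L>0\}-uP\{L=0\}$. Choose $Z$ with $\E^Pg=0$. Taking expectations gives the second equation.

Formula \eqref{closedform} is trivial for $u=1$, so let $u<1$. The pair $(1+ug,uH)$ has $M_u^P=Z$, so $D_u$ is at least the stated value. For the reverse bound, note that
\[
\frac{ZL}{A}=\frac{1+g/u}{1+ug}=u^{-2}-\frac{u^{-2}-1}{1+ug}\le\frac1u .
\]
For any $(f,h)$, the Cauchy--Schwarz inequality gives $(\E^Pf)^2\le\E^P[f^2/(1+ug)]$. Therefore
\[
M_u^P(f,h)=u^{-2}\E^Pf^2-(u^{-2}-1)(\E^Pf)^2+u^{-1}\E^Ph\ \ge\ Z\,\E^Q\Big[\frac{f^2+h}{A}\Big].
\]
Jensen's inequality completes the proof.
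\end{proof}

\section{Main Results}

\subsection{The Minimax Delay}

Let $\tau_n$ be the first time $t\ge n$ at which the empirical distribution of $X_{t-n+1},\dots,X_t$ is within $W$-distance $n^{-1/4}$ of $\mc P_1$. For the class \eqref{mean}, it stops when the average of the last $n$ observations reaches $\eta-n^{-1/4}$. Moving-window rules of this kind are classical \cite{lai95}.

\begin{theorem}\label{main}
Let $\alpha\to0$ and $k/|\ln\alpha|\to\kappa\in(0,\infty)$. Then
\begin{equation}\label{cstar}
V(\alpha,k)=c^*(\kappa)\,|\ln\alpha|\,(1+o(1)),\qquad c^*(\kappa):=\sup_{0<u\le1}\frac{1-\kappa|\ln u|}{D_u^*}.
\end{equation}
For every $c>c^*(\kappa)$, the test $\tau_n$ with $n=\lceil c|\ln\alpha|\rceil$ belongs to $\mc C_{\alpha,k}$ for small $\alpha$, and its worst-case delay is at most $n(1+o(1))$.
\end{theorem}

The term $u=1$ in \eqref{cstar} is the classical constant $1/D^*$. The supremum is finite because only $u>e^{-1/\kappa}$ matters. Behind the theorem is the following large deviation principle. Let $\hat P_n$ be the empirical distribution of $X_1,\dots,X_n$, and define
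\begin{equation}\label{rate}
E_\rho(Q\|P):=\inf_{0<u\le1}\big\{\rho|\ln u|+D_u(Q\|P)\big\}.
\end{equation}

\begin{theorem}\label{sanov}
Let $k/n\to\rho\in(0,\infty)$. For a Borel set $\mc A$ of distributions, let $p_n$ be the supremum of $\PP\{\hat P_n\in\mc A\}$ over $\PP\in\mc I_k(\{P\})$. Then
\[
-\inf_{Q\in\mc A^\circ}E_\rho(Q\|P)\le\liminf_{n\to\infty}\frac{\ln p_n}{n}\le\limsup_{n\to\infty}\frac{\ln p_n}{n}\le-\inf_{Q\in\bar{\mc A}}E_\rho(Q\|P).
\]
\end{theorem}

Since $D_u\le D_1$, the values in \eqref{cstar} and \eqref{rate} do not change if we require $u<1$. Both theorems are proved in Section~\ref{sec:proofs}, using the bounds of the next two subsections.

\subsection{Upper Bound on the False Alarm Probability}

Say that a function has \emph{degree} at most $i$ if it is a sum of bounded functions that each depend on at most $i$ observations. A function of degree at most $k$ has the same mean under a $k$-wise independent law as under the product law with the same marginals.

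\begin{lemma}\label{upper}
Let $\mc P$ and $\mc Q$ be closed classes, let $k/n\to\rho\in(0,\infty)$, and let $0<R<\inf_{\mc P\times\mc Q}E_\rho(Q\|P)$. There is a neighborhood $\mc V$ of $\mc Q$ such that, for all large $n$ and all $\PP\in\mc I_k(\mc P)$,
\[
\PP\{\hat P_n\in\mc V\}\le e^{-nR}.
\]
\end{lemma}

\begin{proof}
Choose $R'<\inf E_\rho$ and an integer $J$ with $R'':=R'(1-1/J)>R$. For $0\le j\le J$, put
\[
\beta_j=\frac{jR'}{J\rho},\qquad u_j=e^{-\beta_j},\qquad d_j=R'-\rho\beta_j .
\]
Note that $d_J=0$.

\emph{Step 1: Localization.} Fix $(P',Q')\in\mc P\times\mc Q$. Then $D_{u_j}(Q'\|P')>d_j$. The objective in \eqref{Du} is invariant under $(f,h)\mapsto(cf,c^2h)$. So there are $\epsilon>0$ and continuous $f_j,h_j$ such that, with $v_j=\ln(f_j^2+h_j)$, the open sets
\[
\mc U'=\{P:M_{u_j}^P(f_j,h_j)<1\ \ \forall j<J\},\qquad \mc V'=\{Q:\E^Qv_j>d_j+\epsilon\ \ \forall j<J\}
\]
contain $P'$ and $Q'$. Finitely many such products cover $\mc P\times\mc Q$, and by compactness they cover $\mc P\times\mc V$ for a neighborhood $\mc V$ of $\mc Q$. It therefore suffices to show that $\PP\{\hat P_n\in\mc V'\}\le e^{-nR''+o(n)}$, uniformly over $k$-wise independent laws with marginal $P\in\mc U'$.

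Let $N=\lfloor\sqrt n\rfloor$, and draw $N$ disjoint blocks of $N$ indices uniformly at random. Call a block \emph{good} if the average of $v_j$ over it is at least $d_j$ for every $j<J$. Suppose $\hat P_n\in\mc V'$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, all blocks are good with probability at least $1/2$ when $n$ is large. It thus suffices to bound the $\PP$-probability that $N$ fixed blocks are all good.

\emph{Step 2: One block.} Fix $j<J$, write $(f,h,u)$ for $(f_j,h_j,u_j)$, and let $\bar f=\E^Pf$. For $S\subset\{1,\dots,N\}$, expand
\[
\prod_{t\notin S}f(x_t)=\sum_{l=0}^N F_{S,l},\qquad F_{S,l}=\sum_{S'\subset S^c,\,|S'|=l}\bar f^{\,N-|S|-l}\prod_{t\in S'}\big(f(x_t)-\bar f\big).
\]
For $0\le i\le2N$, define
\[
r_{j,i}=u^{-i}\sum_{|S|+2l=i}F_{S,l}^2\prod_{t\in S}h(x_t).
\]
This function is nonnegative and has degree at most $i$. By orthogonality and the multinomial theorem, $\sum_i\E^{P^N}r_{j,i}=M_u^P(f,h)^N\le1$. By the Cauchy--Schwarz inequality,
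\[
\prod_{t=1}^N(f^2+h)(x_t)=\sum_S\Big(\sum_lF_{S,l}\Big)^2\prod_{t\in S}h(x_t)\le(N+1)\sum_{i=0}^{2N}u^i\,r_{j,i}.
\]
Put $c_N=\ln((N+1)(2N+1))$. On a good block, for each level $j<J$ there is then an index $i$ with
\begin{equation}\label{cert}
\ln r_{j,i}\ge Nd_j+\beta_j\,i-c_N .
\end{equation}
This also holds at level $J$ if we take $i=0$ and $r_{J,0}=1$.

\emph{Step 3: Sharing the degree among blocks.} Suppose all blocks are good, and fix an index satisfying \eqref{cert} for each block and each level. Start with all blocks at level $0$. Raise the levels one block at a time, in cyclic order, and stop as soon as the indices sum to at most $k$. This happens at the latest when all blocks reach level $J$. Let $r$ be the product over the blocks of the functions selected at that point.

If we stop at the start, then $\ln r\ge N^2R'-Nc_N$. Otherwise all levels lie in some $\{j,j+1\}$, and the indices sum to more than $k-2N$. In that case
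\[
\ln r\ge N^2d_{j+1}+\beta_j(k-2N)-Nc_N=nR''-o(n).
\]
There are at most $((J+1)(2N+1))^N=e^{o(n)}$ products whose indices sum to at most $k$. Each has degree at most $k$, and so has $\PP$-mean at most one. Markov's inequality and a union bound finish the proof.
\end{proof}

\subsection{Least Favorable Dependence}

We now build $k$-wise independent laws that imitate a change as often as Lemma~\ref{upper} allows. The first step is an interpolation formula on the integers. Its nodes follow an equilibrium measure whose density is constrained to be at most one. Such measures were introduced by Rakhmanov \cite{rakhmanov}; see \cite{ds} for the Krawtchouk case. We construct the one we need directly. Let $B_{n,p}$ be the binomial mass function. We use the standard bound $B_{n,p}(t)\ge e^{-nD(t/n\|p)}/(n+1)$ and its multinomial analogue \cite{dz}.

\begin{lemma}\label{binary}
Let $u<1$ and $0<p<q\le1$, and suppose Bernoulli$(q)$ has a $u$-representation with respect to Bernoulli$(p)$. Let $n\to\infty$ and $T/n\to q$, with $T\in\{0,\dots,n\}$. For each $d\ge0$ there is a signed measure $\ell_d$ on $\{0,\dots,n\}$ such that $\sum_t\ell_d(t)\pi(t)=\pi(T)$ for all polynomials $\pi$ of degree at most $d$, and
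\begin{equation}\label{binbound}
|\ell_d(t)|\le u^{-d}\,e^{nD_u(q\|p)+o(n)}\,B_{n,p}(t)
\end{equation}
uniformly in $d$ and $t$.
\end{lemma}

\begin{proof}
\emph{Step 1: A family of representations.} For $s>0$, put
\[
a=\min\{s,1\},\quad b=\frac{pa}{1-p},\quad H=(s-1)^+,\quad Z=1+ab+pH,\quad m=\frac{2ab+pH}{Z},
\]
\[
A(z)=(1+az)^2+zH,\qquad x(z)=\frac pZ\big[(1+az)(1+a/z)+H\big].
\]
We have $pa=(1-p)b$ and $pa^2+(1-p)b^2=ab$, and $H=0$ unless $a=1$. Hence
\begin{equation}\label{xz}
x(z)=\frac{pA(z)}{Z}\cdot\frac{z+a}{z(1+az)},\qquad 1-x(z)=\frac{(1-p)(1-bz)(z-b)}{Zz}.
\end{equation}
The values of $s$ with $b<1$ and $x(1)<q$ form an interval $(0,s^*)$, possibly unbounded. On it, $x(1)$ increases from $p$ to $q$, and $m=1-(1-ab)/Z$ increases continuously from $0$ and stays below $1$. Let $z_s\in(0,1)$ solve $x(z_s)=q$. The given representation has $g(1)=a$, $g(0)=-b$ and $H(1)=H$ for some $s_0\in(0,s^*)$, and $z_{s_0}=u$.

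We claim that $z_s$ is nondecreasing. By \eqref{xz},
\[
z_s+\frac1{z_s}=b+\frac1b-\frac{(1-q)Z}{(1-p)b}.
\]
For $s\ge1$ only $Z$ varies, and it increases. For $s<1$ the right side equals $\frac{q-p}{(1-p)b}+\frac{p+q-1}{p}\,b$. Its derivative in $\ln s$ is $-(z_s+1/z_s)+2b(p+q-1)/p\le0$. This proves the claim.

\emph{Step 2: The node distribution.} Fix $s\in(0,s^*)$. The map $z\mapsto x(z)$ is an increasing affine function of $z+1/z$. It takes the punctured unit disc conformally onto the complement of $I=[x(-1),x(1)]\subset[0,q)$, and it takes the upper half-disc to the lower half-plane. On the complement of $I$, define
\[
G(x(z))=2\ln\frac{1+az}{1-bz}.
\]
The fraction maps the upper half-disc into the first quadrant, so $0<\operatorname{Im}G<\pi$ in the lower half-plane. Also $G$ is real on $\mathbb R\setminus I$, and $xG(x)\to2ab/Z$ at infinity. By the Nevanlinna representation and Stieltjes inversion, $G(x)=\int(x-y)^{-1}d\omega_0(y)$ for a measure $\omega_0$ on $I$ with mass $2ab/Z$ and density between $0$ and $1$.

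Let $\omega$ be $\omega_0$ plus Lebesgue measure on $[0,pH/Z]$. If $H>0$, this interval ends at $x(-1)$. Thus $\omega$ has mass $m$ and density at most one. Its potential $U(x)=\int\ln|x-y|\,d\omega(y)$ is continuous. At all but finitely many points $x=x(z)\in(0,1)$, with $|z|\le1$, we get from \eqref{xz} that
\[
U'(x)=\ln\left|\frac{A(z)}{(1-bz)^2}\right|,\qquad
\frac{d}{dx}\big[U(x)-D(x\|p)\big]=\ln\left|\frac{1+az}{z+a}\cdot\frac{z-b}{1-bz}\right| .
\]
The last expression vanishes on $I$, where $|z|=1$. If $H>0$, then $a=1$ and it is nonpositive everywhere. So $U-D(\cdot\|p)$ equals a constant $C$ on $I$, and it is at least $C$ on the whole support of $\omega$. Define
\begin{equation}\label{Es}
\mc E(s):=U(q)-C=D(x(1)\|p)+\int_{x(1)}^qU'(y)\,dy\ \ge\ D(x(1)\|p).
\end{equation}

\emph{Step 3: Interpolation.} For $1\le i\le\lfloor nm\rfloor$, let $y_i$ be the smallest point with $\omega([0,y_i])=i/n$, and let $t_i=\lfloor ny_i\rfloor$. These integers are distinct because $\omega$ has density at most one. Uniformly in $i$,
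\[
\frac1n\sum_{l\ne i}\ln\frac{|t_i-t_l|}{n}=U(y_i)+o(1),\qquad \frac1n\sum_{l\ne i}\ln\frac{|T-t_l|}{n}=U(q)+o(1).
\]
Indeed, with $\ln|\cdot|$ replaced by $\ln\max\{|\cdot|,\epsilon\}$, this follows from weak convergence and equicontinuity. The replacement changes each side by $O(\epsilon|\ln\epsilon|)$, since the nodes are distinct integers and $q$ lies outside the support of $\omega$. The Lagrange weights therefore satisfy
\begin{equation}\label{lagr}
\Big|\prod_{l\ne i}\frac{T-t_l}{t_i-t_l}\Big|\le e^{n(U(q)-U(y_i))+o(n)}\le e^{n\mc E(s)+o(n)}B_{n,p}(t_i).
\end{equation}
They reproduce $\pi(T)$ for every polynomial of degree less than $\lfloor nm\rfloor$.

\emph{Step 4: The exponent.} Let
\[
\Phi(s,z,y)=y\ln A(z)+2(1-y)\ln(1-bz)-\ln Z-m\ln z .
\]
At $y=x(z)$ with $0<z<1$, we have $\partial_y\Phi=U'(y)$, and \eqref{xz} gives
\[
z\,\partial_z\Phi=\frac{p\,(2a(z+a)+H)-2(1-p)b(z-b)}{Z}-m=0 .
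\]
Also $\Phi(s,1,x(1))=D(x(1)\|p)$. Comparing with \eqref{Es}, we obtain $\mc E(s)=\Phi(s,z_s,q)$.

At $y=x(z)$, the sum of the first three terms of $\Phi$ has zero partial derivative in $s$. For $s<1$, the operator $s\partial_s$ acts on the first two terms as $z\partial_z$ does, and so gives $m=s\partial_s\ln Z$. For $s>1$, their derivative is $yz/A(z)=p/Z=\partial_s\ln Z$. It follows that $\mc E'(s)=m'(s)|\ln z_s|$ for $s\ne1$.

The function $\mc E(s)-m(s)|\ln u|$ thus has derivative $m'(s)\ln(u/z_s)$. By Step 1 it is largest at $s_0$, where it equals $D_u(q\|p)$ by Lemma~\ref{closed}. Hence
\begin{equation}\label{tangent}
\mc E(s)\le D_u(q\|p)+m(s)|\ln u|,\qquad 0<s<s^*.
\end{equation}

\emph{Step 5: Choice of nodes.} Given $\epsilon>0$, take $s_1<\dots<s_J$ such that $0,m(s_1),\dots,m(s_J)$ has increments below $\epsilon$ and $\mc E(s_J)>D(q\|p)-\epsilon$. This is possible by \eqref{Es}. If $d<\lfloor nm(s_j)\rfloor$ for some $j$, use the weights \eqref{lagr} for the first such $j$. Otherwise put $j=J$ and let $\ell_d$ be the unit mass at $T$. In both cases
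\[
|\ell_d|\le e^{n(\mc E(s_j)+\epsilon)+o(n)}B_{n,p},\qquad nm(s_j)\le d+\epsilon n+1 .
\]
Apply \eqref{tangent} and let $\epsilon\to0$ slowly.
\end{proof}

\begin{lemma}\label{lower}
Let $D(Q\|P)<\infty$, $u<1$ and $\epsilon>0$. There are measures $Q_n'\le Q^n$, with total mass tending to one, with the following property. For all large $n$ and every $k$, some $k$-wise independent law $\mathbb B$ on $[0,1]^n$ with marginals $P$ satisfies
\[
\mathbb B\ \ge\ u^k\,e^{-n(D_u(Q\|P)+\epsilon)}\,Q_n' .
\]
\end{lemma}

\begin{proof}
We may assume $k\le n$. Suppose first that $P$ lives on a finite alphabet. We may split a letter into copies, dividing its $P$-mass and its $Q$-mass in the same proportions, because merging the copies preserves the conclusion.

\emph{Step 1: Pairing.} We claim that after splitting, the alphabet can be partitioned into groups $\gamma$, each a single letter or a pair, such that the following hold. For each pair, $Q(\gamma)>0$ and the conditional distributions Bernoulli$(p_\gamma)$ and Bernoulli$(q_\gamma)$ satisfy the hypothesis of Lemma~\ref{binary}. Moreover,
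\begin{equation}\label{chain}
\sum_\gamma Q(\gamma)\ln\frac{Q(\gamma)}{P(\gamma)}+\sum_{\text{pairs }\gamma}Q(\gamma)D_u(q_\gamma\|p_\gamma)\le D_u(Q\|P).
\end{equation}

If $P\{L>0\}>uP\{L=0\}$, take a $u$-representation $(g,H)$. Letters with $g=0$ stay single. For all letters $y,y'$ with $g(y)>0>g(y')$, form a pair from copies with $P$-masses
\[
P(y)P(y')|g(y')|/\E^Pg^+\qquad\text{and}\qquad P(y)P(y')g(y)/\E^Pg^+ .
\]
This uses up all the mass, and $g$ has conditional mean zero on each group. So $(g,H)$ restricts to a $u$-representation on each group, with some normalizer $Z_\gamma$, and $Q(\gamma)/P(\gamma)=Z_\gamma/Z$. By \eqref{closedform}, equality holds in \eqref{chain}.

If $P\{L>0\}\le uP\{L=0\}$, we can pair all of $\{L>0\}$ with copies of letters in $\{L=0\}$ so that $p_\gamma=u/(1+u)$ and $q_\gamma=1$. The remaining letters stay single. Each pair has the representation $g(1)=1$, $g(0)=-u$, $H=0$, and $D_u(1\|p_\gamma)=\ln(u/p_\gamma)$. The left side of \eqref{chain} is then $D(Q\|P)+\ln u$, and the claim follows from \eqref{sandwich}.

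\emph{Step 2: One type.} Call a vector $T$ of letter counts \emph{typical} if $\|T/n-Q\|_\infty\le n^{-1/3}$. Fix a typical $T$, with group totals $n_\gamma$. A count vector with the same totals is specified by $t=(t_\gamma)$, the counts of the letters labeled $1$ in the pairs. Let $\mathbb U_t$ be the uniform law on the sequences with these counts. Under $\mathbb U_t$, the probability of given letters in $k$ given positions is a constant times a product of falling factorials of the counts. It is therefore a polynomial in $t$ of total degree at most $k$.

Let $\ell_{\gamma,d}$ be given by Lemma~\ref{binary} for $(n_\gamma,T_\gamma)$, and let $\ell_{\gamma,-1}=0$. Following Smolyak's construction \cite{smolyak}, put
\[
\ell=\sum_{d_\gamma\ge0,\ \sum_\gamma d_\gamma\le k}\ \ \bigotimes_{\text{pairs }\gamma}\big(\ell_{\gamma,d_\gamma}-\ell_{\gamma,d_\gamma-1}\big).
\]
Apply $\ell$ to a monomial $\prod_\gamma t_\gamma^{e_\gamma}$ of total degree at most $k$. Terms with some $d_\gamma>e_\gamma$ vanish, and the others telescope to $\prod_\gamma T_\gamma^{e_\gamma}$. Hence the signed measure $\mathbb S_T=\sum_t\ell(t)\,\mathbb U_t$ has the same $k$-dimensional marginals as $\mathbb U_T$.

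The sum defining $\ell$ has polynomially many terms in $n$. The $P^n$-probability of the count vector $t$ is $\prod_\gamma B_{n_\gamma,p_\gamma}(t_\gamma)$ times the probability of the group totals. The exponent of the latter probability is the first sum in \eqref{chain}. So \eqref{binbound} and \eqref{chain} give, for large $n$ and all typical $T$,
\[
|\mathbb S_T|\le\Gamma P^n,\qquad \Gamma:=u^{-k}e^{n(D_u(Q\|P)+\epsilon)}.
\]

\emph{Step 3: Mixing over types.} Let $Q^n(T)$ be the probability of the count vector $T$ under $Q^n$, and define
\[
\mathbb B=P^n+\Gamma^{-1}\sum_{T\text{ typical}}Q^n(T)\,(\mathbb U_T-\mathbb S_T).
\]
Its $k$-dimensional marginals are those of $P^n$. Also $\mathbb B\ge\Gamma^{-1}Q_n'\ge0$, where $Q_n'$ is the restriction of $Q^n$ to typical sequences. This proves the lemma for finite alphabets.

\emph{Step 4: General distributions.} For a finite partition of $[0,1]$ into cells $C$, let $\tilde Q=\sum_CQ(C)P(\cdot\mid C)$. The divergence $D(Q\|P)$ is the supremum of its values on finite partitions. By the chain rule, we can therefore choose the partition so that $D(Q\|\tilde Q)<\epsilon/2$. By \eqref{Du}, passing to cell labels does not increase $D_u$.

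Apply the finite case to the labels, with $\epsilon/2$. Given the labels, draw the observations independently from $P(\cdot\mid C)$. The resulting law is $k$-wise independent with marginals $P$, and it dominates $u^ke^{-n(D_u(Q\|P)+\epsilon/2)}\phi\,\tilde Q^n$. Here $\phi\in[0,1]$ depends only on the labels, so its mean tends to one under both $\tilde Q^n$ and $Q^n$. By the law of large numbers, the set where $dQ^n/d\tilde Q^n\le e^{n\epsilon/2}$ has $Q^n$-probability tending to one. Take $Q_n'$ to be the restriction of $\phi\,Q^n$ to that set.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{sanov}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{sanov}]
The upper bound is Lemma~\ref{upper}. For $Q\in\mc A^\circ$ we have $Q^n\{\hat P_n\in\mc A\}\to1$. If $E_\rho(Q\|P)$ is finite, so is $D(Q\|P)$ by \eqref{sandwich}. The lower bound then follows from Lemma~\ref{lower}, with $\mathbb B$ continued by i.i.d.\ observations.
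\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Achievability.} Let $c>c^*=c^*(\kappa)$ and $n=\lceil c|\ln\alpha|\rceil$, so that $k/n\to\rho=\kappa/c$. By \eqref{cstar}, $\kappa|\ln u|+c^*D_u^*\ge1$ for all $u$. Put $u_0=e^{-2/\kappa}$. Treating $u<u_0$ and $u\ge u_0$ separately, we get
\[
c\inf_{\mc P_0\times\mc P_1}E_\rho=\inf_u\big\{\kappa|\ln u|+cD_u^*\big\}\ge\min\big\{2,\ 1+(c-c^*)D^*_{u_0}\big\}>1 .
\]
By Lemma~\ref{upper}, each window causes a false alarm with probability at most some $p_\alpha=o(\alpha)$, uniformly over $\mc I_k(\mc P_0)$. Thus $\PP\{\tau_n\le t\}\le tp_\alpha$, and $\E^\PP[\tau_n]\ge1/(2p_\alpha)\ge1/\alpha$ for small $\alpha$.

For i.i.d.\ data with distribution $Q$, we have $\E\,W(\hat P_n,Q)\le1/(2\sqrt n)$. Disjoint post-change windows therefore cause an alarm independently, each with probability at least $1-n^{-1/4}/2$. The delay is at most $n/(1-n^{-1/4}/2)$, whatever the past.

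\emph{Converse.} Let $0<c<c'<c^*$. Suppose that, along a sequence $\alpha\to0$, some $\tau\in\mc C_{\alpha,k}$ has worst-case delay at most $c|\ln\alpha|$. Choose $u<1$, $(P,Q)\in\mc P_0\times\mc P_1$ and $\epsilon>0$ with
\[
\theta:=\kappa|\ln u|+c'\big(D_u(Q\|P)+\epsilon\big)<1 .
\]
Let $n=\lceil c'|\ln\alpha|\rceil$. Let $\PP$ be the law of a concatenation of independent blocks, each with the law $\mathbb B$ of Lemma~\ref{lower}. Then $\PP\in\mc I_k(\mc P_0)$.

Let $\nu$ be the first index of a block, and condition on a past with $\tau\ge\nu$. For almost every such past, the delay bound and Markov's inequality show that the set of blocks on which $\tau<\nu+n$ has $Q^n$-measure at least $1-c/c'$. Its $\mathbb B$-measure is then at least $\alpha^{\theta+o(1)}$, uniformly in $\nu$ and in the past. Hence $\E^\PP[\tau]\le n\,\alpha^{-\theta+o(1)}=o(1/\alpha)$, a contradiction.
\end{proof}

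\begin{remark}
The converse also holds if the pre-change law must be strictly stationary. Shift the block boundaries by a uniform random phase. The law given each phase is absolutely continuous with respect to the mixture, so the argument applies to each phase.
\end{remark}

\begin{remark}
In the mean-change problem, little independence is needed after the change. Suppose that, given the past, the post-change observations are only $4$-wise independent, with means at least $\eta$. A fourth moment bound shows that the average of the first $jn$ of them is below $\eta-n^{-1/4}$ with probability at most $3/(j^2n)$. The delay of $\tau_n$ is then at most $n+5$.
\end{remark}

\subsection{The Critical Order of Independence}

By \eqref{cstar}, the classical delay $|\ln\alpha|/D^*$ is attainable to first order if and only if
\[
\kappa\ \ge\ \kappa^*:=\sup_{0<u<1}\frac{1-D_u^*/D^*}{|\ln u|}.
\]

\begin{theorem}\label{critical}
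\leavevmode
\begin{enumerate}
\item For all classes $\mc P_0$ and $\mc P_1$, we have $\kappa^*\le2$. The constant $2$ is the best possible.
\item Let $\mc P_0=\{P\}$ and $\mc P_1=\{Q\}$ with $L=dQ/dP>0$. Let $Z$ solve $\E^P\min\{\sqrt{ZL},2\}=1$. Then $\kappa^*=\rho^*/D(Q\|P)$, where
\[
\rho^*=\frac1Z\,\E^P\Big[2\big(\min\{\sqrt{ZL},2\}-1\big)^2+(ZL-4)^+\Big].
\]
In particular, if $B=\E^P\sqrt L$ and $L\le4B^2$, then $\rho^*=2(1-B^2)$.
\item If $k=o(|\ln\alpha|)$, then $V(\alpha,k)/|\ln\alpha|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D=D(Q\|P)<\infty$. Suppose $ZL=(1+g)^2+H$, where $g\ge-1$, $\E^Pg=0$, $H\ge0$, and $H=0$ unless $g=1$. For $0<v<1$, put $A_v=(1+vg)^2+vH$. Then
\[
ZL\,v\,\partial_v\ln A_v-(2g^2+H+2vg)=
\begin{cases}
-2g^2(1-v)^2/(1+vg), & H=0,\\
-(1-v)^2(2+2v+H)/A_v, & g=1.
\end{cases}
\]
Both expressions are nonpositive. Integrate against $dv/v$ over $[u,1]$ and take $P$-expectations. Since the pair $(1+ug,uH)$ has $M_u^P=Z$, we obtain
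\begin{equation}\label{slope}
D_u(Q\|P)\ge\E^Q\ln A_u-\ln Z\ge D-\frac{\E^P[2g^2+H]}{Z}\,|\ln u| .
\end{equation}

For the first part, take $g=\sqrt L/B-1$, $H=0$ and $Z=B^{-2}$. The fraction in \eqref{slope} is $2(1-B^2)\le-4\ln B\le2D$, by Jensen's inequality. So $D_u\ge(1-2|\ln u|)D$. With $D_u^*>0$, this gives $\kappa^*\le2$.

For the second part, use the $1$-representation in \eqref{slope}. This gives $\kappa^*\le\rho^*/D$. Conversely, let $g_u,H_u,Z_u$ and $A$ belong to a $u$-representation. The Donsker--Varadhan formula gives $D\ge\E^Q\ln A-\ln\E^PA$. By \eqref{closedform},
\[
D-D_u\ge1-\frac{\E^PA}{Z_u}=(1-u)\,\frac{\E^P[(1+u)g_u^2+H_u]}{Z_u}.
\]
In the proof of Lemma~\ref{closed}, $\E^Pg$ is continuous in $(u,Z)$ and monotone in $Z$. For $u=1$ it has a unique zero, because $L>0$. Hence $Z_u\to Z$ as $u\to1$, and the last fraction tends to $\rho^*$ by dominated convergence. So $\kappa^*\ge\rho^*/D$. If $L\le4B^2$, then $Z=B^{-2}$, which gives the special case.

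For $P=\text{Bernoulli}(p)$ and $Q=\text{Bernoulli}(p^2)$ with $p\to0$, both $D$ and $1-B^2$ are asymptotic to $p$. Thus $\kappa^*\to2$, which completes the first part.

For the third part, fix a pair with $D<\infty$. For small $u$ a representation exists, with $Z\ge1$ and $H\le ZL$. So $D_u\le\E^Q\ln((1+u)^2+uL)$, which tends to zero with $u$. It follows that $c^*(\kappa)\to\infty$ as $\kappa\to0$. Since $V(\alpha,k)$ is nonincreasing in $k$, the claim follows from Theorem~\ref{main}.
\end{proof}

\subsection{Mean Change with Known Pre-change Distribution}

From now on, $\mc P_1$ is the class \eqref{mean}. For $\lambda\ge0$ and $c>0$, let $f$ be $e^{\lambda X/2}$ clipped to the interval $[(1-u^2)c,\,(1+u)c]$, and let $h=(e^{\lambda X}-f^2)^+$. Define
\[
F_u(\lambda,c)=(1-u^2)c^2+\E^{P_0}\Big[u^{-2}\big(f-(1-u^2)c\big)^2+u^{-1}h\Big].
\]
Expanding the square shows that, for any $P$, $f$, $h$ and $c$,
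\begin{equation}\label{ident}
(1-u^2)c^2+\E^{P}\Big[u^{-2}\big(f-(1-u^2)c\big)^2+u^{-1}h\Big]=M_u^P(f,h)+(u^{-2}-1)(\E^Pf-c)^2 .
\end{equation}

\begin{theorem}\label{known}
If $\mc P_0=\{P_0\}$ and $P_0\{X>\eta\}>0$, then Theorem~\ref{main} holds with
\[
D_u^*=\max_{\lambda\ge0,\ c>0}\big\{\lambda\eta-\ln F_u(\lambda,c)\big\}.
\]
\end{theorem}

\begin{proof}
For $u=1$ we have $F_1=\E^{P_0}e^{\lambda X}$, and this is the formula of \cite{lv}. Let $u<1$. Since $f^2+h\ge e^{\lambda X}$, identity \eqref{ident} shows that $D_u^*\ge\lambda\eta-\ln F_u(\lambda,c)$.

The function $F_u$ is continuously differentiable, with $\partial_cF_u=2(u^{-2}-1)(c-\E^{P_0}f)$. This derivative is negative for $c<1/2$ and positive for $c>e^{\lambda/2}/(1-u^2)$. Also $F_u\ge\E^{P_0}e^{\lambda X}$, so the objective tends to $-\infty$ as $\lambda\to\infty$. A maximizer therefore exists, and it satisfies $\E^{P_0}f=c$.

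At the maximizer, $g=(f/c-1)/u$ and $H=h/(uc^2)$ form a $u$-representation of a distribution $Q$, and $F_u=c^2Z$. Differentiating on each of the three clipping regions gives $\partial_\lambda\ln F_u=\E^Q[X]$. If $\lambda=0$, then $Q=P_0$, and the objective has positive derivative $\eta-\mu_0$. So $\lambda>0$ and $\E^Q[X]=\eta$. Finally, $c^2A=e^{\lambda X}$ holds $Q$-almost surely. By \eqref{closedform}, $D_u(Q\|P_0)=\lambda\eta-\ln F_u(\lambda,c)$.
\end{proof}

\subsection{Mean Change with Known Mean and Variance}

Now let $\mc P_0$ consist of all distributions on $[0,1]$ with mean $\mu_0$ and variance $\sigma_0^2$. Theorem~\ref{main} applies for every gap. For moderate gaps the problem reduces to a Bernoulli one, through the two-point law of Bennett \cite{bennett} and Hoeffding \cite{hoeffding}. Put
\[
p=\frac{\sigma_0^2}{\sigma_0^2+(1-\mu_0)^2},\qquad q=1-\frac{(1-p)(1-\eta)}{1-\mu_0}.
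\]

\begin{theorem}\label{moments}
Suppose $q\le4p(1-p)$ or $p\ge1/2$. Then $D_u^*=D_u(q\|p)$ for all $u$, and
\[
\kappa^*=\frac{2\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2}{D(q\|p)}.
\]
\end{theorem}

\begin{proof}
Let $x_0=\mu_0-\sigma_0^2/(1-\mu_0)\ge0$. The laws on $\{x_0,1\}$ with masses $p$ and $q$ at $1$ belong to $\mc P_0$ and $\mc P_1$, respectively. So $D_u^*\le D_u(q\|p)$.

Take their $u$-representation, with $g(1)=a$ and $g(x_0)=-b$. Here $b<u$ because $q<1$. If $H(1)>0$, then $a=1$, $p=b/(1+b)<1/2$, and
\[
1-q=\frac{(1-p)(1-ub)(1-b/u)}{Z}<\frac{(1-p)(1-b)^2}{1+b}=1-4p(1-p).
\]
This contradicts the hypothesis, so $H=0$.

Let $w$ be the increasing function with $\ln w$ affine, $w(x_0)=1-ub$ and $w(1)=1+ua$. Put $f=\max\{w,1-u^2\}$. For every $Q\in\mc P_1$,
\[
\E^Q\ln f^2\ge\ln w(\eta)^2=D_u(q\|p)+\ln Z .
\]
The function $\psi=(f-1+u^2)^2$ has a convex derivative. Hence the quadratic that is tangent to $\psi$ at $x_0$ and agrees with it at $1$ lies above $\psi$ on $[0,1]$. So the two-point law maximizes $\E^P\psi$ over $\mc P_0$. For that law, $\E f=1$ and $M_u(f,0)=Z$. By \eqref{ident} with $c=1$, we get $M_u^P(f,0)\le Z$ for all $P\in\mc P_0$. Thus $D_u^*\ge D_u(q\|p)$. The formula for $\kappa^*$ follows from Theorem~\ref{critical}, since $H=0$ at $u=1$.
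\end{proof}

\subsection{Small $\Delta$ and the MCT}

Define
\[
\Psi(\kappa):=\max_{0<u\le1}\ (1-\kappa|\ln u|)\,\frac{1+u^{-2}}2 .
\]
With $\beta=|\ln u|$, the objective is $(1-\kappa\beta)/(1-\tanh\beta)$. Hence $\Psi(\kappa)=1$ for $\kappa\ge1$, and $\Psi(\kappa)>1$ for $\kappa<1$.

\begin{theorem}\label{small}
Let $\mc P_0$ be any nonempty closed class of distributions with mean $\mu_0$ and variance $\sigma_0^2$, and let $k/|\ln\alpha|\to\kappa\in(0,\infty)$. As $\Delta\to0$,
\[
c^*(\kappa)=\frac{\sigma_0^2}{2\Delta^2}\,\big(\Psi(\kappa)+o(1)\big).
\]
Moreover, fix $\epsilon>0$. For every sufficiently small $\Delta$, the MCT with threshold
\[
b_\alpha=(1+\epsilon)\,\Psi(\kappa)\,\frac{\sigma_0^2|\ln\alpha|}{2\Delta}
\]
belongs to $\mc C_{\alpha,k}$ for all small $\alpha$, and its worst-case delay is at most $(b_\alpha+1)/\Delta$.
\end{theorem}

\begin{proof}
Write $D_u^*(\delta)$ for $D_u^*$ when $\eta=\mu_0+\delta$. We claim that, uniformly over $u\ge u_0:=e^{-2/\kappa}$,
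\begin{equation}\label{local}
D_u^*(\delta)=\frac{\delta^2}{\sigma_0^2(1+u^{-2})}\,(1+O(\delta))\qquad\text{as }\delta\to0 .
\end{equation}
For the lower bound, use $f=e^{\lambda(X-\mu_0)/2}$ and $h=0$. Uniformly over $\mc P_0$, we have $\ln M_u^P=\lambda^2\sigma_0^2(1+u^{-2})/4+O(\lambda^3)$. Take $\lambda=2\delta/(\sigma_0^2(1+u^{-2}))$. For the upper bound, fix $P\in\mc P_0$ and define $Q$ by \eqref{rep} with $g=\xi(X-\mu_0)$ and $H=0$. Then
\[
\E^Q[X]-\mu_0=\xi(u+1/u)\sigma_0^2+O(\xi^2),\qquad D_u(Q\|P)=(1+u^2)\xi^2\sigma_0^2+O(\xi^3).
\]
Choose $\xi$ so that the first quantity equals $\delta$. This proves \eqref{local}, and the expansion of $c^*$ follows with $\delta=2\Delta$.

The delay bound for the MCT follows from Wald's identity, since its increments are at most one and have post-change mean at least $\Delta$. For false alarms, put $n=b_\alpha/\Delta$. We claim that an alarm requires a window of some length $m\in[\Delta n,9n]$, ending no later than the alarm, with average at least $\mu_0+2\Delta\sqrt{n/m}$.

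Indeed, some window has $\sum(X_i-\mu_0-\Delta)\ge\Delta n$, and its length $m$ is at least $\Delta n$. If $m\le9n$, use $1+n/m\ge2\sqrt{n/m}$. Otherwise, cut the window into pieces with lengths in $[4n,9n]$. One piece has average at least $\mu_0+\Delta$, which proves the claim.

Consider any sequence of such window lengths. Passing to a subsequence, assume $m/n\to\theta\in[\Delta,9]$, and put $\delta=2\Delta/\sqrt\theta\le2\sqrt\Delta$. By Lemma~\ref{upper}, a given window has the required average with probability at most $\alpha^{R-o(1)}$, where
\[
R=\inf_u\Big\{\kappa|\ln u|+(1+\epsilon)\Psi(\kappa)\frac{\theta\sigma_0^2}{2\Delta^2}D_u^*(\delta)\Big\}.
\]
Values $u<u_0$ contribute at least $2$. For $u\ge u_0$, by \eqref{local}, the second term is $(1+\epsilon)(1+O(\sqrt\Delta))$ times
\[
\frac{2\Psi(\kappa)}{1+u^{-2}}\ \ge\ \max\big\{1-\kappa|\ln u|,\ u_0^2\big\}.
\]
So for small $\Delta$, $R$ exceeds one by a margin that does not depend on $\theta$. A union bound over the $O(|\ln\alpha|)$ lengths gives $\PP\{\tau\le t\}\le t\cdot o(\alpha)$, uniformly over $\mc I_k(\mc P_0)$. The false alarm constraint follows as in Theorem~\ref{main}.
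\end{proof}

\section{Numerical Results and Discussion}

The values below are evaluations of the first-order formulas; no simulation is involved. For a small change, $\Psi(\kappa)$ multiplies both the threshold $\sigma_0^2|\ln\alpha|/(2\Delta)$ and the delay $\sigma_0^2|\ln\alpha|/(2\Delta^2)$ of \cite{lv}:
\[
\begin{array}{c|ccccc}
\kappa & \ge1 & 3/4 & 1/2 & 1/3 & 1/4\\ \hline
\Psi(\kappa) & 1 & 1.20 & 2.64 & 12.5 & 68.6
\end{array}
\]
A modest shortfall in independence costs little, but the cost then grows exponentially in $1/\kappa$. By Theorem~\ref{main}, no test avoids it.

Consider next the example of \cite{lv}, with $\eta=0.21$ and the mean and variance of the Beta$(4,16)$ distribution. Here $p=1/85$ and $q=2.05p$, so Theorem~\ref{moments} applies. When only these two moments are known, the minimax delay for independent data is about $198.5\,|\ln\alpha|$. The bound of \cite{lv} for the MCT is about $210.4\,|\ln\alpha|$. The minimax value remains attainable if and only if $\kappa\ge\kappa^*\approx0.89$. The test then averages over a window about $220$ times longer than the order of independence that it relies on.

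Our results are of first order. We have not determined the growth of the delay when $k=o(|\ln\alpha|)$, beyond showing that it is superlogarithmic. It also remains open when a CUSUM recursion can replace the sliding window at a fixed gap.

\begin{thebibliography}{99}

\bibitem{page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.

\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.

\bibitem{moustakides} G. V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol. 14, 1986.

\bibitem{uvm} J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, ``Minimax robust quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{molloy} T. L. Molloy and J. J. Ford, ``Misspecified and asymptotically minimax robust quickest change detection,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.

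\bibitem{lv} Y. Liang and V. V. Veeravalli, ``Non-parametric quickest detection of a change in the mean of an observation sequence,'' arXiv:2101.05423, 2021.

\bibitem{lvj} Y. Liang and V. V. Veeravalli, ``Non-parametric quickest mean change detection,'' arXiv:2108.11348, 2021.

\bibitem{lai98} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.

\bibitem{pt} S. M. Pergamenchtchikov and A. G. Tartakovsky, ``Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data,'' arXiv:1510.02903, 2015.

\bibitem{srr} J. Shin, A. Ramdas, and A. Rinaldo, ``E-detectors: a nonparametric framework for sequential change detection,'' arXiv:2203.03532, 2022.

\bibitem{rr} A. Ram and A. Ramdas, ``Asymptotically optimal sequential change detection for bounded means,'' arXiv:2602.05272, 2026.

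\bibitem{sss} J. P. Schmidt, A. Siegel, and A. Srinivasan, ``Chernoff--Hoeffding bounds for applications with limited independence,'' \emph{SIAM J. Discrete Math.}, vol. 8, 1995.

\bibitem{bs} M. Bun and T. Steinke, ``Weighted polynomial approximations: limits for learning and pseudorandomness,'' arXiv:1412.2457, 2014.

\bibitem{dilv} H. Derksen, P. Ivanov, C. H. Lee, and E. Viola, ``Pseudorandomness, symmetry, smoothing: II,'' arXiv:2407.12110, 2024.

\bibitem{bgp} I. Benjamini, O. Gurel-Gurevich, and R. Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261, 2012.

\bibitem{pyy} R. Peled, A. Yadin, and A. Yehudayoff, ``The maximal probability that $k$-wise independent bits are all 1,'' \emph{Random Structures Algorithms}, vol. 38, 2011.

\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

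\bibitem{lai95} T. L. Lai, ``Sequential changepoint detection in quality control and dynamical systems,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol. 57, 1995.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

\bibitem{rakhmanov} E. A. Rakhmanov, ``Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable,'' \emph{Sb. Math.}, vol. 187, 1996.

\bibitem{ds} P. D. Dragnev and E. B. Saff, ``A problem in potential theory and zero asymptotics of Krawtchouk polynomials,'' \emph{J. Approx. Theory}, vol. 102, 2000.

\bibitem{smolyak} S. A. Smolyak, ``Quadrature and interpolation formulas for tensor products of certain classes of functions,'' \emph{Soviet Math. Dokl.}, vol. 4, 1963.

\bibitem{bennett} G. Bennett, ``Probability inequalities for the sum of independent random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 57, 1962.

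\end{thebibliography}

\end{document}
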